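\documentclass[onecolumn,prl]{revtex4}

\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\st}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\pf}[1]{\smallskip\noindent\textit{#1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{L\'evy sample means without a limiting power law: One sample versus two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $N$ links choose among $M$ nodes in proportion to the nodes' attractiveness. For independent L\'evy attractiveness levels with exponent $0<\alpha<1$, Sokolov and Eliazar found the law of the mean degree in a sample of $m$ nodes, and derived from it the matchmaking paradox. We determine which degree distributions of the non-isolated nodes are compatible with this law, as $N\to\infty$ with $N/M\to\nu\in(0,\infty)$. For each $\alpha$ we construct exchangeable, dependent levels that reproduce the law exactly, for all $m$, $M$ and $N$. Yet, almost surely, every zero-truncated Poisson mixture is the limit of their degree distribution along some realization-dependent subsequence of sizes. These limits include power laws of all positive exponents, and the law that gives each node a single link. The example is extremal: No other limit is possible in the class of models considered, and the passage to subsequences cannot be avoided. In contrast, if the joint laws of two disjoint samples are also reproduced, the degree distribution must converge to the power law with exponent $\alpha$.
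\end{abstract}

\maketitle

This letter asks whether a power law can be recognized from the statistics of sample means. Sokolov and Eliazar \cite{SE} studied a network of $M$ nodes and $N$ links, in which a link picks a node with probability proportional to its attractiveness. The attractiveness levels are independent one-sided L\'evy variables with exponent $0<\alpha<1$. The probability that a link picks one of $m$ sampled nodes is then distributed as
\begin{equation}
z=\frac{1}{1+(M/m-1)^{1/\alpha}\mathcal R},\label{z}
\end{equation}
where $\mathcal R$ is a ratio of two independent such variables. Given $z$, the sample receives a binomial number $h$ of links. The sample mean $\eta=h/m$ is widely spread, and for $m\ll M$ it typically falls far below $N/M$.

In a bipartite network whose red and blue sides have different exponents, the two sample means therefore disagree systematically, although the population means coincide. This is the matchmaking paradox. It was noted in \cite{SE} that Eq.~(\ref{z}) is universal: It persists asymptotically for all independent levels with a power-law tail. The natural improvement is a converse, which would make Eq.~(\ref{z}) a signature of the power law.

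There are good reasons to expect one. Equation (\ref{z}) is Lamperti's generalized arcsine law \cite{Lamperti}. For independent and identically distributed levels, the share of a Bernoulli sample has a non-degenerate limit law only if the tail is regularly varying \cite{Breiman,MZ}. A related converse in renewal theory was proved recently \cite{Kevei}. Much less is known without independence. The joint laws of arbitrarily many disjoint samples determine the law of the population (Corollary 9 of \cite{Pitman}). The laws of a single sample carry the same information as the separate laws of the numbers of distinct values in $1,2,\dots$ draws from the population (Proposition 10 of \cite{Pitman}). The joint law of these numbers determines the law of the population \cite{Nacu}, and Pitman asked whether the separate laws do (Problem 11 of \cite{Pitman}). Our construction contains a negative answer. Non-uniqueness alone, however, says nothing about how different the degree distributions can be.

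Our questions are thus: Which degree distributions can occur if the sample mean has exactly the law found in \cite{SE}? And how many samples does it take to force the power law? We show that one sample excludes no subsequential limit that the linking mechanism allows, whereas two samples exclude all but one.

We first set up a model that allows dependent levels. A \emph{population} $\bx$ is a countable multiset of positive numbers, its atoms, with a finite total $|\bx|$. An \emph{ensemble} is the law of a random population $P=\{P_i\}$ with $|P|=1$. Each atom of $P$ is placed on an independent, uniformly chosen node, and the attractiveness of a node is the sum of its atoms. The $N$ links then choose nodes independently. Let $X_p(\bx)$ be the sum of the atoms that remain when each is kept independently with probability $p$. A sample of $m$ nodes has the share $z=X_{m/M}(P)$.

Let $\Pi_D$ be the law of the Poisson process with intensity $Dx^{-1-\alpha}$ on $(0,\infty)$. The \emph{L\'evy ensemble} is the law of $\bx/|\bx|$ under $\Pi_D$. It does not depend on $D>0$, and it yields exactly the model of \cite{SE}. We call an ensemble \emph{L\'evy-like} if $X_p(P)$ has the same law as in the L\'evy ensemble for every $p\in[0,1]$. The sample mean then has the same law as in \cite{SE} for all $m$, $M$ and $N$. Two independent L\'evy-like ensembles, with exponents $\alpha_1$ and $\alpha_2$, reproduce the joint law of the red and blue sample means.

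Throughout, $M=M_N$ satisfies $N/M\to\nu\in(0,\infty)$. Let $Q_N(k)$ be the fraction of the non-isolated nodes that have $k$ links. A probability law $Q$ on $\{1,2,\dots\}$ is a \emph{limit degree distribution} of $P$ if, given $P$, we have $Q_N(k)\to Q(k)$ in probability for all $k$ along some subsequence of sizes $N$. In the L\'evy ensemble the only such limit is \cite{GHP}
\begin{equation}
Q_\alpha(k)=\frac{\alpha\,\Gamma(k-\alpha)}{k!\,\Gamma(1-\alpha)}\sim\frac{\alpha}{\Gamma(1-\alpha)}\,k^{-1-\alpha}.\label{sibuya}
\end{equation}
Let $\mathcal C$ be the class of all zero-truncated Poisson mixtures,
\begin{equation}
Q(k)=\int_{[0,\infty)}\frac{x^k}{k!\,(e^x-1)}\,\kappa(dx),\label{class}
\end{equation}
where $\kappa$ is a probability measure and the integrand is extended to $x=0$ by continuity. The choice $\kappa=\delta_0$ gives $Q(1)=1$. A Pareto law $\kappa$ gives $Q(k)\sim\mathrm{const}\cdot k^{-1-\beta}$, with any $\beta>0$.

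\st{Theorem 1} \emph{For every $0<\alpha<1$ there is a L\'evy-like ensemble in which, almost surely, every law in $\mathcal C$ is a limit degree distribution of $P$. No population of total one has a limit degree distribution outside $\mathcal C$.}

\st{Theorem 2} \emph{Let $P$ be drawn from a L\'evy-like ensemble with exponent $0<\alpha<1$.}

\emph{(a) Almost surely, the only probability law to which $Q_N$ can converge along the full sequence of sizes is $Q_\alpha$.}

\emph{(b) Suppose that, for all $M$ and $N$, the means of any two disjoint samples have the same joint law as in the L\'evy ensemble. Then, for almost every $P$, $Q_N\to Q_\alpha$ in probability along the full sequence.}

\medskip
The construction starts from a simple fact: A uniform phase stays uniform when it is shifted by an amount that depends on the scale. Such shifts were used by Oleszkiewicz \cite{Ole} to imitate the marginals of Brownian motion. They can turn a power law with a random amplitude into a strongly modulated law. The difficulty is natural truncation: The total is fixed, and conditioning on it destroys the equality of laws. Lemma 2 below supplies an upper bound for the total on which one can condition exactly. We then combine infinitely many modulations, each dominant on its own scales, in the spirit of Doeblin's universal laws \cite{Doeblin}. The hubs and communities of the last step are suggested by the coagulation and fragmentation operations of \cite{DGM,Pitman99}. We use the standard mapping, marking and Mecke theorems for Poisson processes \cite{LP}.

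Let us begin by expressing degree distributions through the functions
\begin{equation*}
\Phi_{\bx}(t)=\sum_{x\in\bx}(1-e^{-tx}),\qquad G_Q(u)=1-\sum_{k\geq1}Q(k)(1-u)^k\quad(0\le u\le1).
\end{equation*}
The following reduction is standard in occupancy theory \cite{GHP}.

\st{Lemma 1} \emph{Let $P$ have total one and infinitely many atoms. A probability law $Q$ is a limit degree distribution of $P$ if and only if}
\begin{equation}
\Phi_P(tu)/\Phi_P(t)\to G_Q(u),\qquad 0\le u\le1,\label{crit}
\end{equation}
\emph{along some sequence $t\to\infty$. In that case $Q\in\mathcal C$. Convergence along the full sequence of sizes is equivalent to Eq.~(\ref{crit}) as $t\to\infty$.}

\pf{Proof} We may let the links choose atoms first, and place the atoms afterwards. Let $L_k$ count the atoms with at least $k$ links. Multinomial counts are negatively associated \cite{JP}, so $\mathrm{Var}\,L_k\le\E L_k$. The binomial law with parameters $(N,x)$ is within total variation distance $x$ of the Poisson law with mean $Nx$ \cite{BH}. Hence $\E L_k$ is within $1$ of its Poisson approximation.

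Now $\Phi_P(N)\to\infty$ and $\Phi_P(N)=o(N)$. Given $L_1$, the expected number of pairs of occupied atoms sharing a node is at most $L_1^2/M$, which is negligible compared with $L_1$. Therefore
\begin{equation*}
Q_N(k)-\frac{1}{\Phi_P(N)}\sum_i e^{-NP_i}\frac{(NP_i)^k}{k!}\to0
\end{equation*}
in probability. The subtracted law has the form (\ref{class}), and its function $G$ is $\Phi_P(Nu)/\Phi_P(N)$. Rounding $t$ to an integer is harmless, because $\Phi_P$ is increasing and concave. This proves the equivalences. Finally, the mixing measures have a subsequential limit on $[0,\infty]$. It has no mass at infinity, since $Q$ has total mass one. \done

A finite population has no limit degree distribution, because all its nonzero degrees diverge. So the second assertion of Theorem 1 is proved.

We turn to the construction. For finite measures on populations, write $\mu\sim\mu'$ if $X_p$ has the same distribution under both, for every $p\in[0,1]$. The case $p=1$ shows that the totals are then equally distributed. Write $\mu\preceq\mu'$ if $\mu\le\mu''\sim\mu'$ for some measure $\mu''$. This relation respects sums. It is also transitive: If $\mu_1\le\mu_1'\sim\mu_2\le\mu_2'\sim\mu_3$, then $\mu_1\le\mu_1'+(\mu_2'-\mu_2)\sim\mu_3$. The intermediate measures below depend measurably on all parameters, so the relation may be integrated.

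Let $U$ be a uniform angle, and let $\langle\cdot\rangle$ denote averaging over angles. A \emph{family} is a real function
\begin{equation*}
\lambda_U(x)=\sum_\gamma a_\gamma(U)\,x^{-1-\gamma},\qquad \inf_{U,\,x>0}x^{1+\alpha}\lambda_U(x)>0.
\end{equation*}
Here the sum is over finitely many complex $\gamma$ with $\mathrm{Re}\,\gamma=\alpha$, and the $a_\gamma$ are trigonometric polynomials. Put $\|\lambda_U\|=\sum_\gamma|a_\gamma(U)|$ and $\Gamma_\gamma=\Gamma(1-\gamma)/\gamma$. The Laplace exponent of the family is
\begin{equation*}
\Psi_U(t)=\int_0^\infty(1-e^{-tx})\lambda_U(x)\,dx=\sum_\gamma a_\gamma(U)\,\Gamma_\gamma\, t^\gamma .
\end{equation*}
The \emph{twist} $\lambda^\theta_U$ is the finite sum of the same form whose Laplace exponent is $\Psi_{U+\theta\ln t}(t)$. Twists compose additively in $\theta$.

The key step represents each atom as a fraction $r$ of a larger parent $c$. It does so in such a way that a small twist is invisible even when the total of the parents is known.

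\st{Lemma 2} \emph{Let $\lambda_U$ be a family, and let $A\geq4\max_U\|\lambda_U\|$. There are constants $C_1,C_2>0$ and a probability density $w_*$ on $(0,1)$ such that, for all sufficiently small $|\theta|$, there exist intensities $\Lambda^0_U,\Lambda^1_U$ on $(0,\infty)\times(0,1)$ with the following properties.}

\emph{(i) For $e=0,1$ we have $C_1\le c^{1+\alpha}\Lambda^e_U(c,r)\le C_2$ and $\int_0^1\Lambda^e_U(c,r)\,dr=Ac^{-1-\alpha}$. Moreover,}
\begin{equation}
\Lambda^0_U(c,r)\geq(A-4\|\lambda_U\|)\,w_*(r)\,c^{-1-\alpha}.\label{minor}
\end{equation}

\emph{(ii) The map $(c,r)\mapsto cr$ sends $\Lambda^0_U$ to $\lambda_U$, and $\Lambda^1_U$ to $\lambda_U^\theta$.}

\emph{(iii) Fix $D>0$. Given $U$, let $\{(c_i,r_i)\}$ be Poisson with intensity $D\Lambda^e_U$. Put $S=\sum c_i$ and $\bw=\{c_ir_i\}$. For every $p$, the law of $(S,X_p(\bw))$, averaged over $U$, is the same for $e=0$ and $e=1$.}

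\emph{Suppose that the coefficients are trigonometric polynomials in a second angle $V$ as well, and that the hypotheses hold uniformly in $V$. Then the conclusions hold for each $V$, with $C_1$, $C_2$, $w_*$ and the range of $\theta$ independent of $V$.}

\pf{Proof} Fix a smooth probability density $w$ supported in $[1/3,2/3]$. For a small $\delta>0$ put $w_*(r)=w(r/\delta)/\delta$. Let $J_\gamma=\int r^{-\gamma}w(r)\,dr$ and
\begin{equation*}
k_\gamma(r)=\frac{r^{-\gamma}w(r)-J_\gamma w_*(r)}{1-J_\gamma J_{-\gamma}\delta^\gamma}.
\end{equation*}
Then $\int k_\gamma\,dr=0$ and $\int r^\gamma k_\gamma\,dr=1$. Thus the map $(c,r)\mapsto cr$ sends $c^{-1-\gamma}k_\gamma(r)$ to $x^{-1-\gamma}$.

The \emph{base} intensity $c^{-1-\alpha}[(A-\delta)w_*(r)+\delta]$ is sent to a multiple $O(\delta^\alpha)$ of $x^{-1-\alpha}$. Subtract this image from $\lambda_U$, replace each $x^{-1-\gamma}$ in the difference by $c^{-1-\gamma}k_\gamma(r)$, and add the base. The result is a real function $\Lambda_U$ with image $\lambda_U$, and
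\begin{equation*}
c^{1+\alpha}\Lambda_U(c,r)=\delta+r^{-\alpha}w(r)\Big[(cr)^{1+\alpha}\lambda_U(cr)+O(\delta^\alpha)\Big]
+w_*(r)\Big[A-\sum_\gamma a_\gamma(U)J_\gamma c^{\alpha-\gamma}+O(\delta^\alpha)\Big]
\end{equation*}
uniformly in $c$, $r$ and $U$. We have $|J_\gamma|\le3$, and $\|\lambda_U\|$ is bounded away from zero. We can therefore fix $\delta$ so small that
\begin{equation}
c^{1+\alpha}\Lambda_U(c,r)\geq\delta+(A-4\|\lambda_U\|)\,w_*(r).\label{slack}
\end{equation}

Call $c^{-1-\gamma}g'(r)$ the \emph{mode} $(\gamma,g)$ when $\mathrm{Re}\,\gamma=\alpha$ and $g$ is a smooth complex function supported in $I=[\delta/3,2/3]$. Since $\int k_\gamma\,dr=0$, the function $\Lambda_U$ is the base plus finitely many modes, each multiplied by some $e^{inU}$. Define the transform of an intensity by
\begin{equation*}
H(\omega,t)=\iint e^{-\omega c}(1-e^{-tcr})\Lambda(c,r)\,dr\,dc,\qquad\omega\geq0,\ t>0 .
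\end{equation*}
Integration by parts in $r$ shows that the mode $(\gamma,g)$ has the transform
\begin{equation}
-t\,\Gamma(\sigma)\int g(r)(\omega+rt)^{-\sigma}dr,\qquad\sigma=1-\gamma .\label{mode}
\end{equation}

We claim that, for small $|\theta|$, multiplying Eq.~(\ref{mode}) by
\begin{equation*}
v_\theta(\omega,t)=\frac{1}{J_{-i\theta}}\int w(r)(\omega+rt)^{i\theta}dr
\end{equation*}
gives the transform of a mode $(\gamma+i\theta,\tilde g)$, with $\tilde g$ close to $g$. For $y,y'>0$, Euler's beta integral yields
\begin{equation*}
y^{-\sigma}y'^{-\zeta}=y^{-\sigma-\zeta}+\frac{\Gamma(\sigma+\zeta)}{\Gamma(\sigma)\Gamma(\zeta)}\int_0^1b^{\zeta-1}(1-b)^{\sigma-1}\Big\{[(1-b)y+by']^{-\sigma-\zeta}-y^{-\sigma-\zeta}\Big\}db .
\end{equation*}
This holds for $\mathrm{Re}\,\zeta>0$, and by analytic continuation for $\mathrm{Re}\,\zeta>\alpha-1$. Set $\zeta=-i\theta$, $y=\omega+rt$ and $y'=\omega+r't$, and integrate against $g(r)w(r')$. We obtain the claimed identity with
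\begin{equation*}
\tilde g=\frac1{J_\zeta}\left[\frac{\Gamma(\sigma)}{\Gamma(\sigma+\zeta)}\,g+\frac1{\Gamma(\zeta)}\int_0^1b^{\zeta-1}(1-b)^{\sigma-1}(g_b-g)\,db\right],
\end{equation*}
where
\begin{equation*}
g_b(r)=\frac1{1-b}\int g\Big(\frac{r-br'}{1-b}\Big)w(r')\,dr'=\frac1b\int w\Big(\frac{r-(1-b)r'}{b}\Big)g(r')\,dr' .
\end{equation*}
Each $g_b$ is supported in $I$. The first expression for $b\le1/2$, and the second for $b\geq1/2$, give $\|g_b-g\|_{C^l}\le\mathrm{const}\cdot b\,\|g\|_{C^{l+1}}$ for each $l$. As $1/\Gamma(\zeta)=O(\theta)$, it follows that
\begin{equation}
\|\tilde g-g\|_{C^l}\le\mathrm{const}\cdot|\theta|\,\|g\|_{C^{l+1}},\label{close}
\end{equation}
locally uniformly in $\gamma$. This proves the claim.

Now put $v=v_{\theta/2}$, so that $\bar v=v_{-\theta/2}$. Let the integer $d\geq1$ bound all the frequencies $|n|$ in $\Lambda_U$. We leave the base unchanged and modify the modes. To obtain $\Lambda^0_U$, multiply the transform of every mode by $v^d\bar v^d$. To obtain $\Lambda^1_U$, multiply the transform of each mode carrying $e^{inU}$ by $v^{d+n}\bar v^{d-n}$. The resulting transforms are real, so we may replace both intensities by their real parts. By construction,
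\begin{equation}
H^1_U(\omega,t)=H^0_{U+2\arg v(\omega,t)}(\omega,t),\label{rotate}
\end{equation}
with an arbitrary value of the argument where $v=0$.

Applying Eq.~(\ref{close}) $2d$ times gives, uniformly,
\begin{equation*}
\Lambda^0_U(c,r)=\Lambda_U(c,r)+O(\theta)c^{-1-\alpha},\qquad
\Lambda^1_U(c,r)=\Lambda_{U-\theta\ln c}(c,r)+O(\theta)c^{-1-\alpha}.
\end{equation*}
Every mode integrates to zero in $r$, so Eq.~(\ref{slack}) gives (i).

The function $H(0,t)$ is the Laplace exponent of the image intensity, and it determines that intensity. Since $v(0,t)=t^{i\theta/2}$, we have $H^0_U(0,t)=\Psi_U(t)$ and $H^1_U(0,t)=\Psi_{U+\theta\ln t}(t)$. This is (ii). Finally,
\begin{equation*}
\E\big[e^{-\omega S-tX_p(\bw)}\,\big|\,U\big]=\exp\big\{-DA\Gamma_\alpha\omega^\alpha-DpH^e_U(\omega,t)\big\}.
\end{equation*}
By Eq.~(\ref{rotate}), the average over $U$ does not depend on $e$. This is (iii). All the estimates are uniform in a second angle $V$. \done

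Small twists can be chained into large ones. Let $\Pi[\lambda;R]$ be the Poisson law with intensity $\lambda$, restricted without renormalization to $\{|\bx|\le R\}$. Fix $\Omega>0$ and a strictly positive trigonometric polynomial $f$. Consider the log-periodic family
\begin{equation}
\lambda_V(x)=x^{-1-\alpha}f(V-\Omega\ln x),\qquad\Psi_V(t)=t^\alpha F(V+\Omega\ln t),\label{logper}
\end{equation}
where $F(V)=\Psi_V(1)$ is again a strictly positive trigonometric polynomial.

\st{Lemma 3} \emph{For the family (\ref{logper}) there is a constant $C$ such that, for all $D,R>0$,}
\begin{equation}
\big\langle\Pi[D\lambda_V;R]\big\rangle\preceq C\,\big\langle\Pi[DF(V)\Gamma_\alpha^{-1}x^{-1-\alpha};CR]\big\rangle .\label{chain}
\end{equation}

\pf{Proof} Call two families $\lambda,\lambda'$ \emph{comparable} if there is a $C$ such that $\langle\Pi[D\lambda;R]\rangle\preceq C\langle\Pi[D\lambda';CR]\rangle$ for all $D,R>0$, and likewise with $\lambda$ and $\lambda'$ interchanged. This is an equivalence relation.

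Every family is comparable with its small twists. To see this, use the processes of Lemma 2, and write $\lambda^e$ for the image of $\Lambda^e$. Given the angle and $\bw$, the fractions $r_i$ are independent. The fraction belonging to an atom $x$ has the density
\begin{equation}
\frac{\Lambda^e(x/r,r)}{r\,\lambda^e(x)}\le\frac{2C_2}{C_1}\,r^\alpha .\label{post}
\end{equation}
Hence the conditional mean of $S$ is at most $C|\bw|/2$, where $C=4C_2/(\alpha C_1)$. Let $\mu^e$ be the distribution of $\bw$ on the event $\{S\le CR\}$. Markov's inequality and the bound $|\bw|\le S$ give
\begin{equation*}
\tfrac12\big\langle\Pi[D\lambda^e;R]\big\rangle\le\mu^e\le\big\langle\Pi[D\lambda^e;CR]\big\rangle .
\end{equation*}
Since $\mu^0\sim\mu^1$ by (iii), comparability follows.

Next we check that $t^\alpha F(V+s\Omega\ln t)$ is the Laplace exponent of a family for every $s\in[0,1]$. Choose $\delta>0$ so that $\psi(t)=\Psi_V(t)-\delta t^\alpha$ is the Laplace exponent of a nonnegative intensity for all $V$. With $a=\alpha(1-s)$,
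\begin{equation*}
\frac{d}{dt}\big[t^\alpha F(V+s\Omega\ln t)-\delta t^\alpha\big]=\frac{d}{dt}\big[t^a\psi(t^s)\big]=t^{a+s-1}\Big[a\,\frac{\psi(t^s)}{t^s}+s\,\psi'(t^s)\Big].
\end{equation*}
The functions $\psi(t)/t$, $\psi'(t)$ and $t^{a+s-1}$ are completely monotone. This property is preserved by sums, products and the substitution $t\mapsto t^s$ (a standard argument, see \cite{SSV}). By Bernstein's theorem and the uniqueness of Laplace transforms, the intensity in question is at least $\delta\Gamma_\alpha^{-1}x^{-1-\alpha}$.

These families are twists of one another. Their comparability classes are thus open subsets of $[0,1]$, and there is only one class. Comparing $s=1$ with $s=0$ gives Eq.~(\ref{chain}). \done

We now have modulations of any shape. To be visible in the whole network, they must also be tall. Call a population $\bx$ \emph{$(Q,\epsilon,K)$-peaked} if there are arbitrarily large $t$ with
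\begin{equation}
\Phi_{\bx}(t)>Kt^\alpha,\qquad\sup_{0\le u\le1}\Big|\frac{\Phi_{\bx}(tu)}{\Phi_{\bx}(t)}-G_Q(u)\Big|<\epsilon .\label{peak}
\end{equation}
The point of the next lemma is that its constant does not depend on the height $K$.

\st{Lemma 4} \emph{For every $Q\in\mathcal C$ and $\epsilon>0$ there is a constant $C_*$ with the following property. For every $K>0$ there are a probability measure $\mu$ on $(Q,\epsilon,K)$-peaked populations, and a compactly supported measure $\rho$ on $(0,\infty)$ of mass at most $C_*$, such that}
\begin{equation}
\mu\preceq\int\Pi[Dx^{-1-\alpha};1]\,\rho(dD).\label{cheap}
\end{equation}

\pf{Proof} We first choose a family (\ref{logper}) with
\begin{equation}
\sup_{0\le u\le1}\big|\Psi_0(u)/\Psi_0(1)-G_Q(u)\big|<\epsilon/2 .\label{shape}
\end{equation}
We have $G_Q(u)=\int(1-e^{-ux})(1-e^{-x})^{-1}\kappa(dx)$. Approximating $\kappa$ weakly, we approximate $G_Q$ uniformly on $[0,1]$ by a function
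\begin{equation*}
G(u)=\int_0^\infty(1-e^{-ux})\,x^{-1-\alpha}g(\ln x)\,dx,
\end{equation*}
where $g\geq0$ is continuous and compactly supported. Periodizing $g$ with period $L=2\pi/\Omega$ adds $\sum_{j\neq0}e^{-\alpha jL}G(ue^{jL})$. This tends to zero uniformly on $[0,1]$ as $L\to\infty$, since $G(u)\le\mathrm{const}\cdot\min(u,1)$. Uniform approximation of the periodized function by a strictly positive trigonometric polynomial gives Eq.~(\ref{shape}).

Take $C$ from Lemma 3 and put $R=1/(2C)$. Multiplying $f$ by a small constant affects neither $C$ nor Eq.~(\ref{shape}). We may thus assume that $\Pi[\lambda_V;R]$ has mass at least $3/4$ for every $V$. Write $\|f\|=\|\lambda_V\|$, which does not depend on $V$. Let $\chi(a)=\Pi_a(|\bx|\le R)$. This function is positive and continuous, because one-sided stable laws have positive densities on $(0,\infty)$.

Now fix $K$ and put $A=4(K+1)\|f\|$. Choose $\xi\in(0,1)$ so small that
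\begin{equation*}
\chi(a)\le2\chi(A),\qquad\text{where}\quad a=\frac{A-4\xi\|f\|}{1+\xi}.
\end{equation*}
Let $B(U)=\xi/2+K\cos^{2n}(U/2)$, with $n$ so large that $\Pr(B(U)>\xi)\le\chi(A)$. Apply Lemma 2 to the family $B(U)\lambda_V$, with $D=1$ and a small $\theta>0$.

Take $U$ and $V$ independent and uniform, and let $S$ and $\bw$ be as in Lemma 2(iii). Given $V$, let $\by$ be an independent Poisson population with intensity $\lambda_V$. We shall condition on the rare event $\{S\le R\}$, and the role of $\by$ is to hide the effect of this conditioning.

For a population $\bx$, mark each atom $x$ independently with a fraction $r$ drawn from the density
\begin{equation*}
q_V(x,r)=\frac{a\,w_*(r)\,r^\alpha x^{-1-\alpha}}{\lambda_V(x)},
\end{equation*}
and leave it unmarked with the remaining probability. Equation (\ref{compare}) below, with $U=\pi$, shows that $\int q_V\,dr\le1$. Let $\Theta_V(\bx)$ be the probability that the sum of $x/r$ over the marked atoms is at most $R$. Adding atoms can only decrease $\Theta_V$.

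If we mark $\by$, the values $x/r$ form a Poisson process with intensity $ac^{-1-\alpha}$. Hence $\E[\Theta_V(\by)\,|\,V]=\chi(a)\le2\chi(A)$. By Markov's inequality, the event
\begin{equation*}
\mathcal G=\{|\by|\le R,\ \Theta_V(\by)\le4\chi(A)\}
\end{equation*}
has probability at least $1/4$.

For $e=0,1$, let $\mu^e$ be the distribution of $\by\cup\bw$ on the event $\mathcal G\cap\{S\le R\}$, divided by $\chi(A)$. By Lemma 2(i), its mass is $\Pr(\mathcal G)\geq1/4$. Conditioning on $V$ and $\by$, and using Lemma 2(iii), we get $\mu^0\sim\mu^1$.

Let us bound $\mu^0$. Given both angles, $\bx=\by\cup\bw$ is Poisson with intensity $(1+B(U))\lambda_V$. Given also $\bx$, the origins of its atoms are independent. Suppose that $B(U)\le\xi$. By Eq.~(\ref{minor}), an atom $x$ comes from a point $(x/r,r)$ with the density
\begin{equation}
\frac{\Lambda^0(x/r,r)}{r\,(1+B(U))\,\lambda_V(x)}\geq q_V(x,r).\label{compare}
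\end{equation}
The conditional probability of $\{S\le R\}$ is therefore at most $\Theta_V(\bx)$. On the other hand, if $\Theta_V(\bx)>4\chi(A)$ then $\mathcal G$ is impossible, because $\by\subset\bx$. In both cases the conditional probability of $\mathcal G\cap\{S\le R\}$ is at most $4\chi(A)$. When $B(U)>\xi$ we bound it by $1$. Consequently
\begin{equation*}
\mu^0\le\big\langle b(U)\,\Pi[(1+B(U))\lambda_V;2R]\big\rangle,\qquad b(U)=4+\frac{\mathbf 1\{B(U)>\xi\}}{\chi(A)},\qquad\langle b\rangle\le5 .
\end{equation*}
Apply Lemma 3 to the average over $V$, separately for each $U$, and recall that $2CR=1$. We find that the normalization $\mu$ of $\mu^1$ satisfies Eq.~(\ref{cheap}) with $C_*=20C$.

It remains to find the peaks. For $e=1$, and given the angles, $\by\cup\bw$ is Poisson with the Laplace exponent
\begin{equation*}
\Psi(t)=\big[1+B(U+\theta\ln t)\big]\,t^\alpha F(V+\Omega\ln t).
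\end{equation*}
Let $n(x)$ count its atoms larger than $x$. The strong law for Poisson counts and the identity $\Phi(t)=\int_0^\infty te^{-tx}n(x)\,dx$ give $\Phi(t)=\Psi(t)+o(t^\alpha)$ almost surely. This remains true after conditioning on an event of positive probability.

Consider the values of $t$ at which $V+\Omega\ln t\in2\pi\mathbb Z$. Along them, the angle $U+\theta\ln t$ advances in steps of $2\pi\theta/\Omega$. For small $\theta$, infinitely many of them therefore have $1+B(U+\theta\ln t)\geq K+1/2$. At all of them,
\begin{equation*}
\Big|\frac{\Psi(tu)}{\Psi(t)}-\frac{\Psi_0(u)}{\Psi_0(1)}\Big|\le\theta\,\frac{\max F\,\max|B'|}{F(0)}\,u^\alpha|\ln u|,\qquad0<u\le1 .
\end{equation*}
For small $\theta$ this is below $\epsilon/4$. Thus $\mu$ is carried by $(Q,\epsilon,KF(0))$-peaked populations. Since $K$ is arbitrary, and neither $F(0)$ nor $C_*$ depends on it, the lemma follows. \done

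We can now fix the total and assemble the ensemble.

\pf{Proof of Theorem 1} For $T>0$, let $\mathcal H_T$ be the following random operation on populations with $|\bw|\le1$. Draw $y$ uniformly from $[3T,4T]$, multiply all atoms by $T$, and add one \emph{hub} of size $y-T|\bw|$. The new total is $y$. If the hub is discarded, the sampled sum is $TX_p(\bw)$. If it is kept, the sampled sum is distributed as $y-TX_{1-p}(\bw)$. Hence $\mu\sim\mu'$ implies that the \emph{pair} $(X_p,|\cdot|)$ has the same distribution under $\mathcal H_T\mu$ and $\mathcal H_T\mu'$.

Multiplication by $T$ turns $\Pi_D$ into $\Pi_{DT^\alpha}$. The hub lies in $[2T,4T]$, and its conditional density is at most $1/T$. On this interval, the intensity of $\Pi_{DT^\alpha}$ is at least $D/(16T)$. The hub is the only atom there, so the Mecke formula gives
\begin{equation}
\mathcal H_T\,\Pi[Dx^{-1-\alpha};1]\le\frac{16}{D}\,\Pi_{DT^\alpha}.\label{hub}
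\end{equation}

Choose a countable subset of $\mathcal C$ that is dense for the uniform distance between the functions $G_Q$. Let $Q^{(1)},Q^{(2)},\dots$ list each of its members infinitely often. For each $j$, take $C_*$ from Lemma 4 with $Q=Q^{(j)}$ and $\epsilon=1/j$. Choose $T$ with $16jC_*T^\alpha\le2^{-j}$, and only then put $K=jT^{-\alpha}$.

Let $\mu$ and $\rho$ be given by Lemma 4. Let $\bar\mu$ be the right-hand side of Eq.~(\ref{cheap}), and take $\mu'$ with $\mu\le\mu'\sim\bar\mu$. Let $\rho_j$ be the image of $16jD^{-1}\rho(dD)$ under $D\mapsto DT^\alpha$. Define
\begin{equation*}
\mathcal N^0_j=\int\Pi_D\,\rho_j(dD),\qquad\mathcal N_j=\mathcal N^0_j-j\,\mathcal H_T\bar\mu+j\,\mathcal H_T\mu' .
\end{equation*}
By Eq.~(\ref{hub}), $\mathcal N_j\geq j\mu_j$, where $\mu_j=\mathcal H_T\mu$. The hub changes $\Phi$ by at most $1$, so $\mu_j$ is a probability measure on $(Q^{(j)},2/j,j)$-peaked populations. The pair $(X_p,|\cdot|)$ has the same distribution under $\mathcal N_j$ and $\mathcal N^0_j$. Also $\int D\,\rho_j(dD)\le2^{-j}$, and $\rho_j$ has mass at least $j$.

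Take a Poisson process with intensity $\sum_j\mathcal N_j$. Its points are populations, which we call communities. Let $\bX$ be their union, and define $\bX^0$ in the same way from $\sum_j\mathcal N_j^0$. Sampled sums and totals add over communities, so
\begin{equation}
\big(X_p(\bX),|\bX|\big)\overset{d}{=}\big(X_p(\bX^0),|\bX^0|\big).\label{same}
\end{equation}
Given the sum $\tau$ of the amplitudes $D$ of its communities, $\bX^0$ has the law $\Pi_\tau$. Here $\E\tau\le1$, and $\tau>0$ almost surely. Therefore $P=\bX/|\bX|$ is well defined, and its law is L\'evy-like.

To control the background around a peak, note that for any population $\bx$
\begin{equation}
\frac{1-\E\, e^{-tX_p(\bx)}}{p}=\frac1p\Big\{1-\prod_{x\in\bx}\big[1-p(1-e^{-tx})\big]\Big\}\ \uparrow\ \Phi_{\bx}(t)\qquad(p\downarrow0).\label{first}
\end{equation}
The limit is monotone because the expression in braces is concave in $p$. Together with Eq.~(\ref{same}), this gives $\E\Phi_{\bX}(t)=\E\Phi_{\bX^0}(t)\le\Gamma_\alpha t^\alpha$.

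Generate the part of the community process with intensity $j\mu_j$ as Poisson arrivals during a unit time interval. With probability $1-e^{-j}$ there is a first arrival $\bx$. Given $\bx$, the union $\bX'$ of all other communities can be embedded in an independent copy of $\bX$. Choose rational $t_n\to\infty$, depending only on $\bx$, at which Eq.~(\ref{peak}) holds. By Fatou's lemma,
\begin{equation*}
\E\Big[\liminf_n\,t_n^{-\alpha}\Phi_{\bX'}(t_n)\,\Big|\,\bx\Big]\le\Gamma_\alpha .
\end{equation*}
So, with conditional probability at least $1-\Gamma_\alpha/\sqrt j$, we have $\Phi_{\bX'}(t_n)\le\Phi_{\bx}(t_n)/\sqrt j$ for infinitely many $n$. It follows that, with probability tending to one as $j\to\infty$,
\begin{equation*}
\liminf_{t\to\infty}\ \sup_{0\le u\le1}\Big|\frac{\Phi_{\bX}(tu)}{\Phi_{\bX}(t)}-G_{Q^{(j)}}(u)\Big|\le\frac2j+\frac1{\sqrt j}.
\end{equation*}
Each member of the dense set occurs for infinitely many $j$. For each of them the lower limit is therefore zero almost surely. By density, it is almost surely zero for all $Q\in\mathcal C$ simultaneously. Since $\Phi_P(t)=\Phi_{\bX}(t/|\bX|)$, Lemma 1 completes the proof. \done

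We now turn to what the sample means do force.

\pf{Proof of Theorem 2} Write $\Phi=\Phi_P$. The law of $X_p(P)$ satisfies Lamperti's formula \cite{Lamperti} (Eq.~(20) of \cite{Pitman}):
\begin{equation*}
\E\,\frac1{1+tX_p(P)}=\frac{1-p+p(1+t)^{\alpha-1}}{1-p+p(1+t)^\alpha}.
\end{equation*}
Combine it with Eq.~(\ref{first}) and the inequalities $1-e^{-y}\le2y/(1+y)$ and $e^{-y}\le1/(1+y)$ for $y\geq0$, and $1-y\geq e^{-2y}$ for $0\le y\le1/2$. This gives
\begin{equation}
\E\Phi(t)\le2t^\alpha,\qquad\E e^{-2p\Phi(t)}\le\E e^{-tX_p(P)}\le\frac1{pt^\alpha}\quad(0<p\le1/2).\label{bounds}
\end{equation}
Take $p=t^{\epsilon-\alpha}$ with $0<\epsilon<\alpha$. Markov's inequality and the Borel--Cantelli lemma along $t=2^n$ show that $\ln\Phi(t)/\ln t\to\alpha$ almost surely. In particular, $P$ has infinitely many atoms.

Suppose that $Q_N\to Q$ along the full sequence. By Lemma 1 and telescoping, $n^{-1}\ln\Phi(u^{-n})\to-\ln G_Q(u)$ for $0<u<1$. Hence $G_Q(u)=u^\alpha$, which means $Q=Q_\alpha$. This proves (a).

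For (b), let $z$ and $z'$ be the shares of two disjoint samples containing fractions $p$ and $p'$ of the nodes. Letting $N\to\infty$ at fixed $M$ shows that $(z,z')$ has the same law as in the L\'evy ensemble. With $a_i=1-e^{-sP_i}$ and $b_i=1-e^{-tP_i}$,
\begin{equation*}
\E e^{-sz-tz'}=\E\prod_i(1-pa_i-p'b_i).
\end{equation*}
Since $\sum a_i\le s$ and $\sum b_i\le t$, the right-hand side is entire in $(p,p')$. It is thus determined by its values at positive rationals with $p+p'<1$. The coefficient of $p$ is $-\E\Phi(s)$, and that of $pp'$ is $\E\sum_{i\neq j}a_ib_j$. Moreover, $\sum a_ib_i=\Phi(s)+\Phi(t)-\Phi(s+t)$. Therefore $\E[\Phi(s)\Phi(t)]$ is the same as in the L\'evy ensemble.

In the L\'evy ensemble, the number of atoms larger than $x$ is $\mathcal P((xW)^{-\alpha}/\alpha)$. Here $\mathcal P$ is a unit-rate Poisson counting process, and $W$ is the total of the corresponding $\Pi_1$ population. The variable
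\begin{equation*}
\Xi=\sup_{y>0}\frac{|\mathcal P(y)-y|}{1+y^{3/4}}
\end{equation*}
has a finite fourth moment, by Doob's inequality on dyadic intervals. Integrating the counts against $te^{-tx}dx$ gives
\begin{equation*}
\big|\Phi(t)-\Gamma_\alpha(t/W)^\alpha\big|\le\mathrm{const}\cdot\Xi\,\big[1+(t/W)^{3\alpha/4}\big].
\end{equation*}
The stable variable $W$ has all negative moments. By the Cauchy--Schwarz inequality, $Y_t=t^{-\alpha}\Phi(t)$ satisfies
\begin{equation*}
\E(Y_s-Y_t)^2\le\mathrm{const}\cdot t^{-\alpha/2},\qquad s\geq t\geq1 .
\end{equation*}

This estimate involves only second moments, so it holds in our ensemble too. Hence $Y_t$ converges in mean square, at the same rate, to some $Y$. The convergence is almost sure along $t=n^{4/\alpha}$, and then for all $t$ because $\Phi$ is increasing. Setting $p=yt^{-\alpha}$ in Eq.~(\ref{bounds}) gives $\E e^{-2yY}\le1/y$ for all $y>0$, so $Y>0$ almost surely. Thus $\Phi(tu)/\Phi(t)\to u^\alpha$, and Lemma 1 gives (b). \done

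The L\'evy--Smirnov case $\alpha=1/2$ illustrates the result. In the ensemble of Theorem 1, the share of half of the nodes follows the arcsine law, and every moment and quantile of the sample mean is that of the model of \cite{SE}. The degree distribution of that model tends to a law with the tail $k^{-3/2}$. In a single realization of our ensemble it tends to this law along one sequence of sizes, to a law with the tail $k^{-7/2}$ along a second, and to a zero-truncated Poisson law along a third. Along a fourth, all but a vanishing fraction of the non-isolated nodes have exactly one link. The sample mean stays anomalous throughout, because most links are held by a vanishing fraction of the non-isolated nodes, which the limit law does not record.

We have examined how far the statistics behind the matchmaking paradox can be read backwards once the attractiveness levels may be dependent. The exact law of one sample mean, at all sample and network sizes, identifies the limiting degree distribution if that limit exists. It does not make the limit exist, and it excludes none of the subsequential limits allowed by the model. The joint laws of two disjoint samples do force convergence to the power law.

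\end{document}
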